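\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2.5cm]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Optimal Targeted Control of a SIR Epidemic With ICU Constraints:\\ Whom to Confine and When}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cheapest way of keeping a SIR epidemic within intensive care (ICU) capacity when every individual may receive a separate confinement schedule. Mixing is separable, confinement lowers the exposure of the confined person, and its cost is linear.

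Consider first a bound on the prevalence, strictly viable initial data, and a continuum of individuals with arbitrary contact rates, costs and confinement efficacies. We prove that every optimal policy confines each person at most once, at full strength. All confinements begin before the bound is reached, and the release times solve a linear program. For identical individuals, perfect confinement and an explicit range of capacities, we determine the optimal policy. It is strictly cheaper than the known optimal uniform policy.

We then let the ICU risk vary between individuals and allow general admission delays and lengths of stay. Assume that the transmission parameters are common and that people at higher risk are no costlier to confine. For a small capacity $\eps$ and a correspondingly small initial prevalence, the optimal cost is $V_0/\eps+O(1)$ with $V_0$ explicit. An explicit feedback that shields by order of risk attains it up to $O(1)$.
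\end{abstract}

\section{Introduction}

How to keep an epidemic within the capacity of intensive care units (ICU) at the least social cost became a pressing question with COVID-19. For the SIR model \cite{KM} with a single control, the answer is known. Miclo, Spiro and Weibull \cite{MSW} and, with a lower bound on the transmission rate, Avram, Freddi and Goreac \cite{AFG} proved that one should intervene as late as viability permits, hold the prevalence at its largest admissible level, and stop at herd immunity. Later work deals with state-dependent costs \cite{FGLX,FG} and with delays \cite{BDF}, always with a control common to everybody.

The demand for intensive care, however, is very unequally distributed, and a government can choose whom to protect. Shielding by risk was advocated early in the pandemic \cite{DS}. Acemoglu, Chernozhukov, Werning and Whinston \cite{ACWW} computed large gains from targeting in a three-group model. Age-dependent confinement and staggered release were studied numerically in \cite{BG,ZFCL}. We know of no theorem that describes the optimal targeted policy under an ICU constraint. The problem is non-convex, and the phase-plane arguments available for one group no longer apply.

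Let the population be a probability space $(\Omega,m)$. We consider the system
\begin{equation}\label{state}
\begin{cases}
\partial_t s(t,\omega)=-b(t,\omega)\,s(t,\omega)\,i(t),& s(0,\omega)=s_0(\omega),\\[1ex]
\dfrac{di}{dt}(t)=i(t)\displaystyle\int_\Omega b(t,\omega)s(t,\omega)\,dm-\gamma i(t),\quad & i(0)=i_0 .
\end{cases}
\end{equation}
Here $s(t,\omega)$ is the probability that individual $\omega$ is susceptible, and $i$ is the prevalence. A \emph{control} is a jointly measurable function with $\beta_*(\omega)\le b(t,\omega)\le\beta(\omega)$. The individual is \emph{free} when $b=\beta$ and \emph{confined} when $b=\beta_*$. The cost is
\begin{equation}\label{cost}
J(b)=\int_0^\infty U(t)\,dt,\qquad U=\int_\Omega c\,(\beta-b)\,dm .
\end{equation}
Health states are not observed, so confinement is paid for whether or not the person is still susceptible. When nothing depends on $\omega$, we recover the dynamics and the effort cost of \cite{MSW,AFG}.

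Our results are of three kinds.
\begin{enumerate}
\item \emph{Exact structure under arbitrary heterogeneity} (Theorem \ref{ThStruct}). Impose $i\le i_M$, take strictly viable data that require an intervention, and suppose that every type of individual can be subdivided. Every optimal epidemic has one plateau at $i_M$, which ends at herd immunity. Each person is confined at most once, starting strictly before the plateau and ending on it. The release times solve a linear program.
\item \emph{Last in, first out} (Corollary \ref{CorLIFO} and Theorem \ref{ThExplicit}). If individuals differ only in their cost, the confinement periods can be taken nested. For identical individuals with $\beta_*=0$, and under an explicit bound on $i_M$, we determine the optimal policy. It treats identical people differently, and the policy of \cite{MSW,AFG} is no longer optimal once this is allowed.
\item \emph{Risk-weighted ICU occupancy} (Theorem \ref{ThRisk}). Let the use of intensive care depend on the individual, with any delay and length of stay of finite mean. Assume common transmission parameters, and that higher risk never comes with a higher confinement cost. For a small capacity $\eps$ and a small initial prevalence we find the optimal cost, which is of order $1/\eps$, up to a bounded error. It is attained, to that accuracy, by confining just enough of the people most at risk. Among feasible policies of finite cost, the same feedback asymptotically minimizes mortality when fatality is ordered like ICU risk.
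\end{enumerate}

Some classical ideas enter the proofs. Cumulative exposure is used as a clock, as in Sellke's construction \cite{Sel}. A continuum of individuals makes the set of aggregate trajectories convex, as in \cite{Aum}. The third result treats the ICU as a machine serving jobs, in the spirit of Smith's rule \cite{Smi}, with the difference that the planner can only expose people and must keep the epidemic critical.

Section \ref{S2} introduces the exposure clock and the viability zones. Section \ref{S3} formulates the two problems and states an existence result and a rearrangement theorem. Section \ref{S4} derives optimality conditions, from which Section \ref{S5} obtains the optimal controls. Section \ref{S6} treats the risk-weighted constraint. Examples, conclusions and an appendix follow.

\medskip
\noindent{\bf Notations:} The numbers $\gamma,i_0$ are positive. The functions $\beta_*,\beta,c,s_0$ are measurable and bounded, with $0\le\beta_*<\beta$, $0<s_0\le1$ and $c\ge\underline c>0$. We write
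\[
\Delta=\beta-\beta_*,\qquad S=\int s\,dm,\qquad R=\frac1\gamma\int\beta s\,dm,\qquad N=i_0+\int s_0\,dm .
\]
Herd immunity means $R\le1$. Controls that agree almost everywhere are identified.

\section{Exposure Time, No-Effort and Feasible Zones}\label{S2}

The \emph{exposure time} is $\tau=\int_0^t i$. We keep the same letters for functions of $\tau$, and a prime denotes $d/d\tau$. System \eqref{state} integrates to
\begin{equation}\label{clock}
x(\tau,\omega)=\int_0^\tau b(u,\omega)\,du,\qquad s=s_0e^{-x},\qquad i=N-\gamma\tau-S,\qquad i'=\int bs\,dm-\gamma .
\end{equation}
For a control given in exposure time, we use \eqref{clock} to define $s$ and $i$ for all $\tau\ge0$. Let $\tau_\infty\le N/\gamma$ be the first zero of $i$. Since $i$ is Lipschitz, $t(\tau)=\int_0^\tau du/i$ maps $[0,\tau_\infty)$ onto $[0,\infty)$. Conversely, in real time $i$ is integrable and Lipschitz, so it tends to $0$. The two descriptions are therefore equivalent, and
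\[
J(b)=\int_0^{\tau_\infty}\frac{U}{i}\,d\tau .
\]
From now on we work in exposure time unless $t$ is written. The change of clock preserves intervals and their order.

Let $i^\beta$ and $i^{\beta_*}$ correspond to $b\equiv\beta$ and $b\equiv\beta_*$. Both are concave, and $i^{\beta_*}\le i\le i^\beta$ for every control.

\begin{definition}
Given $i_M>0$, the data lie in the \emph{no-effort zone} if $\max_{\tau\ge0}i^\beta\le i_M$. They are \emph{viable} if $\max_{\tau\ge0}i^{\beta_*}\le i_M$, and \emph{strictly viable} if this inequality is strict.
\end{definition}

For one group, the next statement is contained in \cite[Theorem 2.3]{AFG} and \cite[Theorem 2.6]{FG}.

\begin{proposition}\label{PrZones}
\begin{enumerate}
\item The control $\beta$ keeps $i\le i_M$ if and only if the data lie in the no-effort zone.
\item Some control keeps $i\le i_M$ if and only if the data are viable. It can then be chosen with finite cost.
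\item If $J(b)<\infty$, then $R(\tau_\infty)<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
By concavity, $i^\beta$ and $i^{\beta_*}$ are positive up to their maximum points. This gives the first assertion and the necessity in the second.

For viable data, use $\beta_*$ up to a maximum point of $i^{\beta_*}$, where $\int\beta_*s\le\gamma$. Then, as long as $R>1$, use $b=\beta_*+\lambda\Delta$ with the scalar feedback $\lambda=(\gamma-\int\beta_*s)/\int\Delta s\in[0,1]$. This keeps $i$ constant, so by \eqref{clock} it lasts a finite time. Afterwards use $\beta$.

Finally, if $R(\tau_\infty)\ge1$, then $i'\ge-\int(\beta-b)s\ge-U/\underline c$ on $[0,\tau_\infty)$. Hence $i\ge i_0e^{-J(b)/\underline c}$ there, which forces $J(b)=\infty$.
\end{proof}

Thus the strict immunity target of \cite{AFG} is met by every control of finite cost, and we need not impose it.

\section{Two Targeted Formulations}\label{S3}

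\begin{definition}
\begin{enumerate}
\item The population is \emph{divisible} if $\Omega=\Theta\times[0,1]$, where $\Theta$ is any probability space of types, $m$ is the product with Lebesgue measure, and $\beta_*,\beta,c,s_0$ depend only on the type.
\item The population is \emph{ranked} if $\Omega=[0,1]$ with Lebesgue measure, $\beta_*,\beta,s_0$ are constant, and $c$ is nondecreasing. We then put $C(r)=\int_0^rc$.
\item In a ranked population, a \emph{threshold control} has $b(\tau,\omega)=\beta_*$ for $\omega<q(\tau)$ and $b(\tau,\omega)=\beta$ otherwise, for some measurable $q$ with values in $[0,1]$.
\end{enumerate}
\end{definition}

A finite $\Theta$ gives a multi-group model in which one may confine part of a group.

\begin{problem}
Minimize \eqref{cost} under the constraint $i(t)\le i_M$ for all $t\ge0$. We call this problem $\mathcal P$.
\end{problem}

For the second problem, let $h(\omega)$ be the expected number of ICU bed-days caused by the infection of $\omega$. Let $k$ be a probability density on $\R_+$ that describes how these bed-days are spread over the time since infection. Let $H_0\ge0$ be the occupancy due to infections before time $0$.

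\begin{problem}
Minimize \eqref{cost} under the constraint
\begin{equation}\label{H}
H(t):=H_0(t)+\int_0^tk(t-u)\,i(u)Z(u)\,du\le\eps\quad\forall t\ge0,\qquad Z:=\int hbs\,dm .
\end{equation}
We call this problem $\mathcal Q_\eps$.
\end{problem}

For $h=1/\gamma$, $k(t)=\gamma e^{-\gamma t}$ and $H_0(t)=i_0e^{-\gamma t}$ one has $H=i$, so $\mathcal P$ is a special case of $\mathcal Q_\eps$. A control is \emph{feasible} if it satisfies the constraint of the problem at hand.

\begin{proposition}\label{PrExist}
For a divisible population and viable data, $\mathcal P$ has an optimal control.
\end{proposition}

In a ranked population we shall use two elementary facts. First,
\begin{equation}\label{bath}
\int cv\,dm\ge C\Big(\int v\,dm\Big)\qquad\text{whenever }0\le v\le1 .
\end{equation}
If $c$ is strictly increasing, equality holds only for indicators of initial intervals. Second, put
\[
v=\frac{\beta-b}{\Delta},\qquad L=\int vs\,dm,\qquad A(\tau,r)=\int_0^rs(\tau,\omega)\,d\omega .
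\]
Then $S'=-\beta S+\Delta L$. For a threshold control $L=A(\cdot,q)$, and hence
\begin{equation}\label{Aeq}
\partial_\tau A=-\beta A+\Delta\min(A,L),\qquad A(0,r)=rs_0 .
\end{equation}

The next theorem shows that any epidemic curve can be reproduced by a threshold control at no greater cost.

\begin{theorem}\label{ThRearr}
Let $b$ be a control for a ranked population, or for the divisible population $[0,1]\times[0,1]$ whose types are the ranks. There is a threshold control $b^\sharp$ on $[0,1]$ such that, at every time, $i^\sharp=i$ and $U^\sharp\le U$. Moreover $\int_0^rs^\sharp\ge\int_Es\,dm$ whenever $m(E)=r$.
\end{theorem}

Proposition \ref{PrExist} and Theorem \ref{ThRearr} are proved in the Appendix.

\section{Pontryagin Approach for a Continuum of Individuals}\label{S4}

In this section the population is divisible, the data are strictly viable and outside the no-effort zone, and $b$ is optimal for $\mathcal P$.

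In particular $R(0)>1$. Let $\tau_2$ be the first time at which $R=1$. By Proposition \ref{PrZones}, $\tau_2<\tau_\infty$. Using $\beta$ from $\tau_2$ on is feasible and costs nothing. Hence $b=\beta$ after $\tau_2$ (we extend it so beyond $\tau_\infty$), and $R$ and $i$ decrease strictly there.

\subsection{Optimality Conditions for Problem $\mathcal P$}

We use the following multiplier theorem \cite[Section 8.3]{Lue}. Let $\mathcal C\subset\R\times C[0,T]$ be convex and contain a point $(\alpha,f)$ with $f<0$. Suppose that $\alpha\ge0$ whenever $(\alpha,f)\in\mathcal C$ and $f\le0$. Then there is a finite measure $\mu\ge0$ with $\alpha+\int f\,d\mu\ge0$ on $\mathcal C$.

\begin{proposition}\label{PrPMP}
There is a finite measure $\mu\ge0$, carried by $\{i=i_M\}\subset(0,\tau_2]$, such that $\nu:=\mu-Ui^{-2}d\tau$ satisfies
\begin{equation}\label{VI}
\int_0^{\tau_2}\frac{\tilde U-U}{i}\,d\tau+\int_{[0,\tau_2]}(\tilde\imath-i)\,d\nu\ge0
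\end{equation}
for every control $\tilde b$, feasible or not. Define the \emph{switching function}
\[
\psi(\tau,\omega)=\int_{(\tau,\tau_2]}s(u,\omega)\,\nu(du)-\frac{c(\omega)}{i(\tau)} .
\]
Then, almost everywhere on $(0,\tau_2)\times\Omega$,
\begin{equation}\label{switch}
b=\beta_*\ \text{ where }\psi>0,\qquad b=\beta\ \text{ where }\psi<0 .
\end{equation}
\end{proposition}

\begin{proof}
Given controls $b^0,b^1$ and $\lambda\in(0,1)$, define their \emph{mixture} at $\omega=(\theta,r)$ as $b^1(\tau,\theta,r/\lambda)$ if $r<\lambda$, and as $b^0(\tau,\theta,\frac{r-\lambda}{1-\lambda})$ otherwise. By \eqref{clock}, its functions $U,i,R$ are the corresponding convex combinations of those of $b^0$ and $b^1$.

Fix $T\in(\tau_2,\tau_\infty)$. For controls $\tilde b$ equal to $\beta$ after $\tau_2$, put
\[
\alpha(\tilde b)=\int_0^{\tau_2}\Big(\frac{\tilde U-U}{i}-\frac{U(\tilde\imath-i)}{i^2}\Big)d\tau .
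\]
By mixing, the pairs $(\alpha(\tilde b),\tilde\imath-i_M)$ form a convex subset of $\R\times C[0,T]$.

Suppose that $\tilde\imath\le i_M$ on $[0,T]$, and mix $b$ with a small proportion $\lambda$ of $\tilde b$. The resulting prevalence lies in $(0,i_M]$ on $[0,T]$, and herd immunity holds at $T$. So the mixture is feasible. Differentiating its cost at $\lambda=0$ gives $\alpha(\tilde b)\ge0$.

The control equal to $\beta_*$ up to $\tau_2$ has $\tilde\imath<i_M$ on $[0,\tau_2]$ by strict viability, and $\tilde\imath\le i<i_M$ afterwards. The multiplier theorem thus provides $\mu$. Taking $\tilde b=b$ shows that $\mu$ is carried by $\{i=i_M\}$. This yields \eqref{VI}, which does not involve the values of $\tilde b$ after $\tau_2$.

Now take $\tilde b=b+\lambda(\hat b-b)$ in \eqref{VI}, where $\hat b$ is any control. Divide by $\lambda$ and let $\lambda\to0$. Since $(\tilde\imath-i)/\lambda\to\int s(\hat x-x)\,dm$ uniformly, Fubini's theorem gives $\iint(\hat b-b)\psi\ge0$. This is \eqref{switch}.
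\end{proof}

\subsection{Consequences}

Call $\tau\in(0,\tau_2)$ \emph{regular} if, for almost every $\omega$, the rule \eqref{switch} holds at $(\tau,\omega)$ and $x(\cdot,\omega)$ has derivative $b(\tau,\omega)$ at $\tau$. Almost every time is regular. At a regular time, $i'$ exists and is given by \eqref{clock}.

\begin{lemma}\label{Key}
Let $u_1<u_2$ be regular, with $i'(u_2)\ge0$. If $b(u_2,\cdot)\le b(u_1,\cdot)$ a.e., then $i'(u_2)<i'(u_1)$. The hypothesis on $b$ holds whenever $\psi(u_2,\cdot)>\psi(u_1,\cdot)$.
\end{lemma}

\begin{proof}
The set $\{b(u_2,\cdot)>0\}$ has positive measure because $i'(u_2)\ge0$. On it, $s(u_2,\cdot)<s(u_1,\cdot)$ a.e., by regularity. Hence $\int b(u_2)s(u_2)<\int b(u_2)s(u_1)\le\int b(u_1)s(u_1)$.

For the last assertion, $b(u_2,\omega)>\beta_*$ implies $\psi(u_2,\omega)\le0$. Then $\psi(u_1,\omega)<0$, so $b(u_1,\omega)=\beta$.
\end{proof}

\begin{proposition}\label{PrMono}
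The prevalence is nondecreasing on $[0,\tau_2]$, and $i(\tau_2)=i_M$. Thus $\{i=i_M\}=[\tau_1,\tau_2]$ for some $\tau_1\in(0,\tau_2]$.
\end{proposition}

\begin{proof}
Let $\tau_c$ be the last time at which $i=i_M$, with $\tau_c=0$ if there is none. On $(\tau_c,\tau_2]$ we have $\nu\le0$, hence $\psi<0$ and $b=\beta$. If $\tau_c=0$, the data would lie in the no-effort zone. If $0<\tau_c<\tau_2$, then $i'=\gamma(R-1)>0$ just after $\tau_c$, and the constraint would fail. So $i(\tau_2)=i_M$.

Suppose that $i(a_1)>i(a_2)$ for some $a_1<a_2\le\tau_2$. The Lipschitz function $i$ maps the non-regular times to a null set. Choose a level $y\in(i(a_2),i(a_1))$ outside that set, and let $(u_1,u_2)$ be the component of $\{i<y\}$ that contains $a_2$. Its endpoints are regular, $i(u_1)=i(u_2)=y$, and $i'(u_1)\le0\le i'(u_2)$.

The function $U$ cannot vanish a.e.\ on $(u_1,u_2)$, since $i$ would then be concave there. As $\mu([u_1,u_2])=0$, we get
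\[
\psi(u_2,\cdot)-\psi(u_1,\cdot)=\int_{u_1}^{u_2}sUi^{-2}\,d\tau>0 .
\]
This contradicts Lemma \ref{Key}.
\end{proof}

\begin{proposition}\label{PrNu}
On $[\tau_1,\tau_2]$ the measure $\nu$ is nonnegative, and it gives positive mass to every nonempty open subinterval.
\end{proposition}

\begin{proof}
Let $P(\tau)=\nu((\tau,\tau_2])$. This function is right-continuous, and there is $K$ with
\begin{equation}\label{oneLip}
P(u_2)-P(u_1)\le K(u_2-u_1)\qquad\text{for }u_1<u_2 .
\end{equation}
The atoms of $\nu$ are nonnegative. So for the first assertion it suffices to show that $P$ is nonincreasing on $(\tau_1,\tau_2)$.

Suppose that $P(a_1)<P(a_2)$ with $\tau_1<a_1<a_2<\tau_2$. For $p\in(P(a_1),P(a_2))$ let
\[
u(p)=\sup\{\tau\in[a_1,a_2]:P(\tau)\le p\}.
\]
By \eqref{oneLip} and right-continuity, $P(u(p))=p$, and $P>p$ on $(u(p),a_2]$. On the set of all points $u(p)$, the function $P$ is increasing and Lipschitz, and its image is an interval. That set is therefore not null, so it contains two regular times $u_1<u_2$. Since $i(u_1)=i(u_2)$, integration by parts gives
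\[
\psi(u_2,\cdot)-\psi(u_1,\cdot)=\int_{(u_1,u_2]}s\,dP
=s(u_2)\big(P(u_2)-P(u_1)\big)+\int_{u_1}^{u_2}\big(P-P(u_1)\big)bs\,d\tau>0 .
\]
As $i'(u_1)=i'(u_2)=0$, this contradicts Lemma \ref{Key}.

Suppose next that $\nu([a_1,a_2])=0$, with $\tau_1<a_1<a_2<\tau_2$. Then $\psi(\cdot,\omega)$ is constant on $[a_1,a_2]$. Let $\Omega_0$ be the set where this constant is zero. Modify $b$ only on $(a_1,a_2)\times\Omega_0$: use $\beta_*$ if $\int_{a_1}^{a_2}(b-\beta_*)>0$, and $\beta$ otherwise. Then $z=\int_{a_1}^{a_2}(\tilde b-b)\ne0$ on $\Omega_0$, and $\tilde s=se^{-z}$ after $a_2$. On $\Omega_0$ we have $\int_{(a_2,\tau_2]}s\,d\nu=c/i_M$, so \eqref{VI} reads
\[
\frac1{i_M}\int_{\Omega_0}c\,(1-e^{-z}-z)\,dm\ge0 .
\]
The integrand is negative, so $m(\Omega_0)=0$. By \eqref{switch}, $b(\tau,\cdot)$ is then the same at all regular times of $(a_1,a_2)$. This again contradicts Lemma \ref{Key}.
\end{proof}

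\section{Extremals and Optimal Controls}\label{S5}

\subsection{Arbitrary Populations}

\begin{theorem}\label{ThStruct}
Let the population be divisible, and let the data be strictly viable and outside the no-effort zone. For every optimal control $b$ of $\mathcal P$ there are times $0<\tau_1<\tau_2<\tau_\infty$ with the following properties.
\begin{enumerate}
\item The prevalence increases strictly on $[0,\tau_1]$ and reaches $i_M$ with zero slope. It equals $i_M$ on $[\tau_1,\tau_2]$ and decreases strictly afterwards. Moreover $R(\tau_2)=1$.
\item Almost every individual $\omega$ is either always free, or has
\[
b(\tau,\omega)=\begin{cases}\beta_*(\omega)&\text{if }\sigma(\omega)<\tau<\rho(\omega),\\ \beta(\omega)&\text{otherwise,}\end{cases}
\qquad 0\le\sigma(\omega)<\tau_1\le\rho(\omega)\le\tau_2 .
\]
\item Put $s_1=s(\tau_1,\cdot)$, and $\rho=\tau_1$ for those who are never confined. Consider the following linear program over probability kernels $\Pi(\omega,dy)$ on $\R_+$:
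\begin{equation}\label{LP}
\begin{gathered}
\text{minimize}\quad\iint c\,\Delta\,y\ \Pi(\omega,dy)\,dm\\
\text{subject to}\quad\iint s_1e^{-\beta u+\Delta\min(u,y)}\,\Pi(\omega,dy)\,dm\ge S(\tau_1)-\gamma u\quad\forall u\ge0 .
\end{gathered}
\end{equation}
The deterministic rule $y=\rho-\tau_1$ solves \eqref{LP}. Conversely, let $y(\omega)$ be any deterministic solution. Following $b$ up to $\tau_1$, confining $\omega$ until $\tau_1+y(\omega)$ and then releasing $\omega$ is optimal for $\mathcal P$.
\end{enumerate}
\end{theorem}

\begin{proof}
On $(0,\tau_1)$ we have $\partial_\tau\psi=(sU+ci')/i^2$. This is positive a.e., because $i'\ge0$, and $i'=\gamma(R-1)>0$ where $U=0$. By Proposition \ref{PrNu}, $\psi$ has no upward jump at $\tau_1$ and decreases strictly on $[\tau_1,\tau_2]$. So $\psi(\cdot,\omega)$ has at most two zeros, and \eqref{switch} gives assertion 2.

By Lemma \ref{Key}, the nonnegative function $i'$ decreases strictly along the regular times of $(0,\tau_1)$. Hence it is positive there. Nobody enters confinement at $\tau_1$. If $\tau_1<\tau_2$, it follows that $0\le i'(\tau_1^-)\le i'(\tau_1^+)=0$.

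Since $b\not\equiv\beta$, a set of positive measure is confined just before $\tau_1$. Therefore
\[
0\le i'(\tau_1^-)<\gamma\big(R(\tau_1)-1\big).
\]
So $R(\tau_1)>1$, that is, $\tau_1<\tau_2$. This proves assertion 1.

Given a deterministic rule $y$, let $\tilde b$ be the control described in assertion 3. The objective in \eqref{LP} is $\int_{\tau_1}^\infty\tilde U\,d\tau$, and the constraint says that $\tilde\imath\le i_M$ on $[\tau_1,\infty)$. In particular $\rho-\tau_1$ satisfies the constraint. Inequality \eqref{VI} becomes
\begin{equation}\label{dual}
\frac1{i_M}\int_{\tau_1}^{\tau_2}(\tilde U-U)\,d\tau\ge\int_{[\tau_1,\tau_2]}(i_M-\tilde\imath)\,d\nu .
\end{equation}
A kernel is an average of deterministic rules (use its quantiles), so \eqref{dual} also holds for kernels. Under the constraint its right-hand side is nonnegative. Hence $\rho-\tau_1$ solves \eqref{LP}.

For any other deterministic solution, both sides of \eqref{dual} vanish and $\tilde U=0$ after $\tau_2$. By Proposition \ref{PrNu}, $\tilde\imath=i_M$ on $[\tau_1,\tau_2]$. Thus $\tilde b$ is feasible and $J(\tilde b)=J(b)$.
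\end{proof}

\begin{remark}
In \cite{AFG}, restrictions precede saturation only when viability demands it. Here they always do. A person confined earlier is more likely to be still susceptible, so each later day of that person's confinement prevents more infections.
\end{remark}

\begin{corollary}\label{CorLIFO}
Let the population be ranked, with strictly viable data outside the no-effort zone. Then $\mathcal P$ has an optimal threshold control, and every optimal control satisfies the conclusions of Theorem \ref{ThStruct}. Every optimal threshold $q$ is nondecreasing on $(0,\tau_1)$. After $\tau_1$ it is nonincreasing and is given by the feedback
\begin{equation}\label{release}
\Delta\int_0^qs\,d\omega=(\beta S-\gamma)^+ .
\end{equation}
If $c$ is strictly increasing, every optimal control is a threshold control. No control independent of $\omega$ is optimal.
\end{corollary}

\begin{proof}
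Take an optimal control on $[0,1]\times[0,1]$ and apply Theorem \ref{ThRearr}. This gives an optimal threshold control, and shows that the problems on $[0,1]$ and on $[0,1]\times[0,1]$ have the same value. So Theorem \ref{ThStruct} applies to every optimal control on $[0,1]$. Its second assertion gives the monotonicity of $q$, and its first gives \eqref{release}.

For an optimal $b$ we have $U=U^\sharp$ a.e. By \eqref{chain} in the Appendix, equality then holds in \eqref{bath}, which settles the case of a strictly increasing $c$. Finally, a uniform control must equal $\gamma/S$ on the plateau, so it takes more than two values.
\end{proof}

The confinement periods $\{q>\omega\}$ are nested: the last people to be confined are the first to be released.

\subsection{The Optimal Control for Identical Individuals}

It remains to find $q$ before $\tau_1$. We do so for the population considered in \cite{MSW}.

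\begin{theorem}\label{ThExplicit}
Let the population be ranked, with $c\equiv1$, $\beta_*=0$ and $i_0<i_M$. Put $\kappa=\gamma/\beta$ and $a(\tau)=s_0e^{-\beta\tau}$, and assume that
\begin{equation}\label{small}
s_0\,e^{-\sqrt{2i_M/\kappa}}\ge\kappa+i_M .
\end{equation}
There is exactly one $n_0\in\R$ for which the solution of
\begin{equation}\label{shoot}
i'=\beta a\,(1-n^+)-\gamma,\qquad n'=\gamma i_M\frac{a-\kappa-i}{a\,i^2},\qquad i(0)=i_0,\quad n(0)=n_0,
\end{equation}
has $i$ increasing until it reaches $i_M$, with zero slope, at some time $\tau_1$. The unique optimal threshold for $\mathcal P$ is $q=n^+$ on $(0,\tau_1)$, followed by \eqref{release}. Every optimal control has the same prevalence as this one.
\end{theorem}

For instance, \eqref{small} holds when $\beta/\gamma=3$, $s_0\ge0.99$ and $i_M\le0.1$.

\begin{proof}
Put $T=\sqrt{2i_M/(\beta\gamma)}$. Condition \eqref{small} says that $a\ge\kappa+i_M$ on $[0,T]$.

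\smallskip\noindent\emph{Step 1. A bound on $\tau_1$.} Suppose that a threshold $q$ is nondecreasing and that $i'\ge0$ on $(0,u)$. Free individuals have then never been confined, so $i'+\gamma=\beta a(1-q)\ge\gamma e^{\beta(u-\tau)}$. Consequently $i(u)>\beta\gamma u^2/2$, and
\begin{equation}\label{uT}
i(u)\le i_M\quad\Longrightarrow\quad u<T .
\end{equation}
Taking $q=0$ and $u=T$ shows that the data lie outside the no-effort zone. They are strictly viable because $\beta_*=0$.

Call a threshold \emph{tangential} if it is nondecreasing while $i$ increases to $i_M$, with $i'(\tau_1^-)=0$, and then follows \eqref{release}. Such thresholds are feasible and have $\tau_1<T$. By Corollary \ref{CorLIFO}, optimal thresholds exist and are tangential.

\smallskip\noindent\emph{Step 2. Shooting.} Let $n_0<1-\kappa/s_0$, so that $i'(0)>0$. Run \eqref{shoot} until $i=i_M$ or $i'=0$. Up to that moment $n$ increases as long as $\tau<T$, so by \eqref{uT} we stop before $T$.

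The set of $n_0$ for which we stop with $i'>0$ is open, and it contains all sufficiently negative $n_0$. The set for which we stop with $i<i_M$ is also open, since $i'$ then decreases strictly through zero. It contains all $n_0$ close to $1-\kappa/s_0$. The two sets are disjoint, so some $n_0$ belongs to neither. This $n_0$ has the stated property. By \eqref{uT}, any $n_0$ with that property gives a tangential threshold.

\smallskip\noindent\emph{Step 3. The cost of a tangential threshold.} Put $q_1=q(\tau_1^-)=1-\kappa/a(\tau_1)$. On the plateau, $\int_0^qs_1=S-\kappa$ decreases at rate $\gamma$. For $\omega<q_1$ we have $s_1(\omega)=a(\tau_1)+\beta\int_0^{\tau_1}a\mathbf 1_{\{q>\omega\}}\,d\tau$. Hence
\[
\int_{\tau_1}^{\tau_2}q\,d\tau=\frac1\gamma\int_0^{q_1}\omega\,s_1(\omega)\,d\omega=\frac1{2\gamma}\Big(a(\tau_1)q_1^2+\beta\int_0^{\tau_1}aq^2\,d\tau\Big).
\]
It follows that
\[
J=\int_0^{\tau_1}\Big(\frac{\beta q}{i}+\frac{\beta^2aq^2}{2\gamma i_M}\Big)d\tau+\Gamma(\tau_1),\qquad\Gamma:=\frac{\beta(a-\kappa)^2}{2\gamma i_Ma}.
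\]
A computation gives $-\Gamma'=\frac{\beta^2}{2\gamma i_M}(a-\kappa^2/a)$. This is the integrand above evaluated at $i=i_M$ and $q=1-\kappa/a$.

Let $j=i$ on $[0,\tau_1]$ and $j=i_M$ on $[\tau_1,T]$, and put $q_j=1-(\gamma+j')/(\beta a)\ge0$. Then $J-\Gamma(T)$ is the integral over $[0,T]$ of the same integrand, with $(j,q_j)$ in place of $(i,q)$. Now
\[
\frac{\beta q_j}{j}=\frac{\beta(a-\kappa)}{aj}-\frac{(\log j)'}{a},\qquad j(0)=i_0,\quad j(T)=i_M .
\]
After an integration by parts we obtain, with a constant that does not depend on the threshold,
\[
J=\text{const}+\mathcal F(j),\qquad
\mathcal F(j)=\int_0^T\Big[\frac\beta a\Big(\frac{a-\kappa}{j}+\log j\Big)+\frac{\beta^2aq_j^2}{2\gamma i_M}\Big]d\tau .
\]
The functional $\mathcal F$ is strictly convex on $\{0<j\le i_M\}$, because $j<2(a-\kappa)$ there.

\smallskip\noindent\emph{Step 4. Verification.} Let $j$ come from a solution found in Step 2. Extend $n$ continuously to $[\tau_1,T]$ by $n=1-\kappa/a$, so that $q_j=n^+$ on $[0,T]$. Let $j+\eta$ come from another tangential threshold. Where $n<0$ we have $-\eta'=\beta aq_{j+\eta}\ge0$, so $-q_j\eta'\ge-n\eta'$ everywhere. Convexity and an integration by parts give
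\[
\mathcal F(j+\eta)-\mathcal F(j)\ge\frac{\beta}{\gamma i_M}\int_0^T\Big(n'-\gamma i_M\frac{a-\kappa-j}{aj^2}\Big)\eta\,d\tau ,
\]
with strict inequality unless $\eta=0$. The bracket vanishes on $(0,\tau_1)$. On $(\tau_1,T)$ it is negative, and $\eta\le0$ there. So $j$ is the unique minimizer, and it determines $q$ and $n_0$. The last assertion follows from Theorem \ref{ThRearr}.
\end{proof}

\section{Risk-Weighted ICU Constraints}\label{S6}

We turn to $\mathcal Q_\eps$, under the following assumptions.
\begin{itemize}
\item[(A1)] The population is ranked, and $\beta_*s_0<\gamma<\beta s_0$.
\item[(A2)] The risk $h:[0,1]\to(0,\infty)$ is nonincreasing, and $k$ has finite mean.
\item[(A3)] $\beta s_0i_0\int_0^1h\le\eps$, and $0\le H_0(t)\le\eps\int_t^\infty k$ for all $t$.
\end{itemize}
By (A1), the epidemic grows without intervention and declines under general confinement. By (A2), the people most at risk come first in the ranking. Assumption (A3) says that the demand for beds has not yet outrun the capacity.

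Define
\begin{equation}\label{limit}
\bar\tau=\frac{s_0}{\gamma}-\frac1\beta,\qquad
\bar q(\tau)=\frac{\beta\gamma}{\Delta s_0}\,e^{\beta_*\tau}(\bar\tau-\tau)^+ .
\end{equation}
By (A1), $\bar q(0)<1$ and $\beta_*\bar\tau<1$. Hence $\bar q'$ is negative and bounded away from $0$ on $(0,\bar\tau)$. Let $\bar b$ be the corresponding threshold control, and mark its quantities by a bar. Those confined under $\bar b$ have been so from the start. Thus $\bar L=\bar qs_0e^{-\beta_*\tau}$, and the equation $\bar S'=-\beta\bar S+\Delta\bar L$ gives
\[
\bar S=s_0-\gamma\tau,\qquad\Delta\bar L=\beta\bar S-\gamma\qquad\text{on }[0,\bar\tau].
\]
For any control, \eqref{clock} then gives, on $[0,\bar\tau]$,
\begin{equation}\label{compare}
S-\bar S=i_0-i,\qquad\Delta(L-\bar L)=\beta(i_0-i)-i' .
\end{equation}
Finally, set
\begin{equation}\label{V0}
V_0=\int_0^{\bar\tau}\bar U\bar Z\,d\tau,\qquad\bar U=\Delta\,C(\bar q),\qquad\bar Z=\int_0^1h\,\bar b\,\bar s\,d\omega .
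\end{equation}

The \emph{shielding feedback} is the threshold
\begin{equation}\label{fb}
q(s,i)=\min\Big\{r\in[0,1]:\ i\Big(\beta_*\int_0^rhs+\beta\int_r^1hs\Big)\le\eps\Big\},
\end{equation}
with $q=1$ if the set is empty. It depends on neither $c$ nor $k$.

\begin{theorem}\label{ThRisk}
Assume (A1) and (A2). There are $K,\eps_0>0$, depending only on $\beta,\beta_*,\gamma,s_0,c,h,k$, such that the following holds for $\eps<\eps_0$ and all initial data satisfying (A3).
\begin{enumerate}
\item Every feasible control for $\mathcal Q_\eps$ has $J(b)\ge V_0/\eps-K$.
\item The feedback \eqref{fb} generates a unique control $b^\eps$. It is feasible, and $J(b^\eps)\le V_0/\eps+K$.
\item For a nonincreasing fatality rate $\delta:[0,1]\to[0,1]$, let $D(b)=\int_0^1\delta\,(s_0-s(\tau_\infty))\,d\omega$. Then $D(b^\eps)\le D(b)+K\sqrt\eps$ for every feasible $b$ of finite cost.
\item Let $h$ be strictly decreasing. If feasible controls $b_\eps$ satisfy $\eps J(b_\eps)\to V_0$ as $\eps\to0$, then $b_\eps\to\bar b$ in $L^1((0,\bar\tau)\times(0,1))$.
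\end{enumerate}
\end{theorem}

In the proof, $K$ denotes constants of the kind just described. They may change from line to line.

\subsection{The Lower Bound}

Let $b$ be feasible, with finite cost. By Proposition \ref{PrZones}, $N-\gamma\tau_\infty=S(\tau_\infty)<\gamma/\beta$. Hence $\tau_\infty>\bar\tau$. Let
\[
M(\tau)=\int_0^\tau Z\,du=\int_0^1h\,(s_0-s(\tau))\,d\omega
\]
be the number of bed-days committed by time $\tau$.

\medskip\noindent\emph{Step 1. Bed-days take real time.} We claim that, for $u_1<u_2<\tau_\infty$,
\begin{equation}\label{beds}
M(u_2)-M(u_1)\le\eps\big(t(u_2)-t(u_1)\big)+K\eps,\qquad\text{and that}\qquad i\le K_0\eps
\end{equation}
for a constant $K_0$.

Work in real time, with $z=iZ=dM/dt$ and $F(t)=\int_0^tk$. Integrating \eqref{H} over $[t_1,t_2]$ gives
\[
\int_{t_1}^{t_2}F(t_2-u)z(u)\,du\le\eps(t_2-t_1).
\]
Choose $t_*$ with $F(t_*)\ge\frac12$ and take $t_2=t_1+1+t_*$. This shows that $z$ has integral at most $K\eps$ over any interval of length one. Therefore
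\[
\int_{t_1}^{t_2}\big(1-F(t_2-u)\big)z(u)\,du\le K\eps\sum_{n\ge0}(1-F(n)),
\]
and the series converges because $k$ has finite mean. Adding the last two displays proves the first claim. The second follows from (A3) and
\[
i(t)\le i_0+h(1)^{-1}\int_0^te^{-\gamma(t-u)}z(u)\,du .
\]

\medskip\noindent\emph{Step 2. No policy protects the vulnerable much better than $\bar b$.} We claim that
\begin{equation}\label{major}
A(\tau,r)\le\bar A(\tau,r)+K\eps\qquad\text{on }[0,\bar\tau]\times[0,1].
\end{equation}
Let $u=\min\{\tau\ge0:\bar q(\tau)\le r\}$. For $\tau\le u$ we have $A\le rs_0e^{-\beta_*\tau}=\bar A$. After $u$, all ranks above $r$ are free under $\bar b$. Also $|S-\bar S|\le K\eps$, by \eqref{compare} and \eqref{beds}. So for $\tau\ge u$,
\[
(S-A)(\tau)\ge e^{-\beta(\tau-u)}(S-A)(u)\ge e^{-\beta(\tau-u)}(\bar S-\bar A)(u)-K\eps=(\bar S-\bar A)(\tau)-K\eps .
\]
This proves \eqref{major}.

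For a nonincreasing $f\ge0$, integration by parts gives $\int_0^1fs=\int A(\tau,r)\,\lambda_f(dr)$, where $\lambda_f\ge0$ is a measure of mass at most $f(0)$. Consequently
\begin{equation}\label{MD}
M-\bar M=\int(\bar A-A)\,d\lambda_h\ge-K\eps,\qquad D(b)\ge\bar D-K\eps,
\end{equation}
where $\bar D=\int_0^1\delta\,(s_0-\bar s(\bar\tau))\,d\omega$.

\medskip\noindent\emph{Step 3. Oscillations of the prevalence save a bounded amount.} Since $s\le s_0e^{-\beta_*\tau}$, we have $\int v\ge Le^{\beta_*\tau}/s_0$. By \eqref{bath}, the convexity of $C$ and \eqref{compare},
\begin{equation}\label{tangent}
U\ge\Delta\,C\big(Le^{\beta_*\tau}/s_0\big)\ge\bar U+w\,\Delta(L-\bar L)\ge\bar U-\beta wi-wi',\qquad w:=\frac{c(\bar q)e^{\beta_*\tau}}{s_0}.
\end{equation}
Put $\ell=\log(K_0\eps/i)\ge0$ and $\chi(\tau)=\min(1,\tau/\eps)$. Then $U/i\ge\bar U/i-K+w\ell'$. Since $c(\bar q)$ is nonincreasing, there is a constant $K_1$ such that, as measures,
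\[
d(\chi w)\le K_1\big(\chi+\eps^{-1}\mathbf 1_{(0,\eps)}\big)\,d\tau .
\]
Multiply the bound on $U/i$ by $\chi$ and integrate by parts. The boundary term vanishes at $0$ and is nonnegative at $\bar\tau$, so
\[
J(b)\ge\int_0^{\bar\tau}\frac{\chi\bar U}{i}-K_1\int_0^{\bar\tau}\chi\ell-\frac{K_1}{\eps}\int_0^\eps\ell-K .
\]
For every $y>0$ we have $\ell\le y\eps/i+\log(K_0/y)$. Take $y=\bar U$ in the second integral and $y=\chi\bar U/(2K_1)$ in the third. The logarithms contribute at most $K$, because $\bar U\ge(\bar\tau-\tau)/K$ and $\eps^{-1}\int_0^\eps|\log\chi|=1$. For $K_1\eps\le\frac12$ we conclude that
\begin{equation}\label{step3}
J(b)\ge(1-K_1\eps)\int_\eps^{\bar\tau}\frac{\bar U}{i}\,d\tau-K .
\end{equation}

\medskip\noindent\emph{Step 4. Proof of assertions 1 and 4.} The function $\bar U$ is Lipschitz and decreases to $0$ at $\bar\tau$. By \eqref{beds} and $M(\eps)\le K\eps$,
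\[
\eps\int_\eps^{\bar\tau}\frac{\bar U}{i}\,d\tau=\int_\eps^{\bar\tau}\eps\big(t(\tau)-t(\eps)\big)|\bar U'|\,d\tau\ge\int_0^{\bar\tau}M|\bar U'|\,d\tau-K\eps .
\]
Also $\int_0^{\bar\tau}\bar M|\bar U'|=V_0$, and $M$ is bounded. So \eqref{step3} gives
\begin{equation}\label{gap}
\eps J(b)\ge V_0+\int_0^{\bar\tau}(M-\bar M)|\bar U'|\,d\tau-K\eps .
\end{equation}
Together with \eqref{MD}, this proves assertion 1.

In the setting of assertion 4, the functions $A_\eps$ are uniformly Lipschitz. By \eqref{major}, \eqref{MD} and \eqref{gap}, any uniform limit $A$ satisfies $A\le\bar A$ and $\iint(\bar A-A)|\bar U'|\,d\lambda_h\,d\tau=0$. The measure $\lambda_h$ has full support because $h$ is strictly decreasing. Hence $A_\eps\to\bar A$ uniformly.

Taking $r=\bar q(\tau)$ shows that $b_\eps\to\beta_*$ in $L^1((0,\tau)\times(0,\bar q(\tau)))$. These rectangles exhaust the region where $\bar b=\beta_*$, so $(b_\eps-\bar b)^+\to0$ in $L^1$. Finally, by convexity of the exponential,
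\[
K\eps\ge S_\eps(\bar\tau)-\bar S(\bar\tau)\ge\int_0^1\bar s(\bar\tau,\omega)\int_0^{\bar\tau}(\bar b-b_\eps)\,d\tau\,d\omega .
\]
So $(b_\eps-\bar b)^-\to0$ as well.\qed

\subsection{The Shielding Feedback}

\noindent\emph{Step 1. The closed loop is well posed.} For $f_1,f_2\ge0$ and $r_1,r_2\in[0,1]$,
\[
\|f_1\mathbf 1_{[0,r_1]}-f_2\mathbf 1_{[0,r_2]}\|_1\le2\|f_1-f_2\|_1+\Big|\int_0^{r_1}f_1-\int_0^{r_2}f_2\Big| .
\]
Under \eqref{fb}, $\int_0^qhs$ is the point of $[0,\int hs]$ nearest to $(\beta\int hs-\eps/i)/\Delta$. So the right-hand side of \eqref{state}, evaluated at $s^+$, is locally Lipschitz on $L^1(0,1)\times(0,\infty)$. It has a unique solution, which is a controlled trajectory and hence global.

Since $\tau\le N/\gamma$, we have $hs\ge1/K$. Thus $q$, $Z$ and $g:=i'$ are locally Lipschitz on $[0,\tau_\infty)$. Put $W=\beta i\int hs$. This function is $C^1$, and
\begin{equation}\label{W}
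q>0\iff W>\eps,\qquad\qquad W'/W=g/i-\beta\quad\text{where }q=0 .
\end{equation}

\medskip\noindent\emph{Step 2. The feedback keeps the epidemic nearly critical.} By (A3), $W(0)\le\eps$. Let $\tau_0=\inf\{W>\eps\}$. Up to $\tau_0$ we have $i\le K\eps$ and $g=\beta s_0e^{-\beta\tau}-\gamma$. For small $\eps$ it follows that $\tau_0\le K\eps$, $g(\tau_0)\ge1/K$ and $W'(\tau_0)>0$.

Let $(\tau_0,\tau_e)$ be the maximal interval on which $0<q<1$ and $g>-\gamma/2$. On it,
\[
iZ=\eps,\qquad h(1)\gamma/2\le Z\le K .
\]
Hence $\eps/K\le i\le K\eps$ there, and $\tau_e<\tau_\infty$. Moreover $Z'=-Z^2g/\eps$.

Between $\tau$ and $\tau+\eta$, the increments of $g$ and $Z$ are, respectively,
\[
-\Delta\int_{q(\tau)}^{q(\tau+\eta)}s(\tau,\omega)\,d\omega\qquad\text{and}\qquad-\Delta\int_{q(\tau)}^{q(\tau+\eta)}h(\omega)s(\tau,\omega)\,d\omega,
\]
up to errors of size at most $K\eta$. So for a.e.\ $\tau$ there is $\hat h\in[h(1),h(0)]$ with $|g'-Z'/\hat h|\le K$. Therefore
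\[
g'\le-\frac{g}{K\eps}+K\ \text{ where }g>0,\qquad g'\ge-\frac{g}{K\eps}-K\ \text{ where }g<0 .
\]
Since $g(\tau_0)>0$, we obtain
\begin{equation}\label{g}
-K\eps\le g\le Ke^{-(\tau-\tau_0)/(K\eps)}+K\eps\qquad\text{on }[\tau_0,\tau_e].
\end{equation}

\medskip\noindent\emph{Step 3. The end of the intervention.} The value $q=1$ would give $g\le\beta_*s_0-\gamma<0$. For small $\eps$, \eqref{g} excludes both this and $g=-\gamma/2$. Hence $q(\tau_e)=0$.

Then $W$ returns to $\eps$ from above, and \eqref{W} gives $g\le\beta i$ at $\tau_e$. So $|g(\tau_e)|\le K\eps$. At this time $g=\beta S-\gamma=\beta\gamma(\bar\tau-\tau_e)+\beta(i_0-i)$, whence
\[
|\tau_e-\bar\tau|\le K\eps .
\]

Along the uncontrolled continuation, $(g-\beta i)'=-\beta^2S-\beta g$ is negative whenever $g=\beta i$. So $g\le\beta i$ persists and $W$ does not increase. By uniqueness, this continuation is the closed-loop trajectory. Thus $iZ\le\eps$ at all times, and (A3) gives $H\le\eps$. The control $b^\eps$ is feasible.

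After $\tau_e$ we have $i''=-\beta^2S\le-1/K$. Since $i,i'\le K\eps$ at $\tau_e$, it follows that $\tau_\infty\le\bar\tau+K\sqrt\eps$.

\medskip\noindent\emph{Step 4. Proof of assertions 2 and 3.} By \eqref{compare}, \eqref{g} and the bounds on $\tau_0$ and $\tau_e$,
\[
\int_0^\infty|L-\bar L|\,d\tau\le K\eps .
\]
Gronwall's lemma applied to \eqref{Aeq} gives $|A-\bar A|\le K\eps$ up to time $N/\gamma$. Since $L=A(\cdot,q)$, $\bar L=\bar A(\cdot,\bar q)$ and $\partial_rA\ge1/K$, we get $|q-\bar q|\le K(|L-\bar L|+\eps)$. It follows that
\[
\iint|b^\eps-\bar b|\le K\eps,\qquad\sup_\tau\|s-\bar s\|_1\le K\eps,\qquad\int_0^{N/\gamma}\big(|U-\bar U|+|Z-\bar Z|\big)\,d\tau\le K\eps .
\]
Wherever $U>0$ we have $1/i=Z/\eps$. Therefore
\[
J(b^\eps)=\frac1\eps\int_{\tau_0}^{\tau_e}UZ\,d\tau\le\frac{V_0}{\eps}+K .
\]
The bound on $\tau_\infty$ gives $D(b^\eps)\le\bar D+K\sqrt\eps$. With \eqref{MD}, this proves assertion 3 and completes the proof of Theorem \ref{ThRisk}.\qed

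\begin{remark}
Let $\beta_*=0$ and $s_0=1$, and suppose that perfect testing exempts all non-susceptible people from confinement. The running cost drops to $\int c(\beta-b)s\,d\omega$. By \eqref{bath} applied to $vs$, this cost still satisfies the first inequality in \eqref{tangent}. The proof of the third assertion of Proposition \ref{PrZones} also applies to it. Nothing else about $U$ was used for assertion 1. So perfect knowledge of immunity saves only $O(1)$ out of a cost of order $1/\eps$.
\end{remark}

\section{Examples}

Take $c\equiv1$, $k(t)=\gamma e^{-\gamma t}$ and $H_0(t)=\gamma i_0e^{-\gamma t}\int h$, and put $R_0=\beta s_0/\gamma$. For uniform controls $H=\gamma i\int h$, so the best uniform policy is that of \cite{MSW,AFG}. Integrating $\beta-\gamma/S$ along its plateau shows that its cost is asymptotic to $V_{\rm unif}/\eps$, where
\[
V_{\rm unif}=(R_0-1-\log R_0)\,\gamma\int_0^1h .
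\]

\subsection*{Scenario 1: identical individuals}
Let $h=1/\gamma$ and $p=\beta_*/\beta$. Then $\bar Z=1$, and \eqref{V0} gives
\[
V_0=\frac{e^{p(R_0-1)}-1-p(R_0-1)}{p^2R_0}\quad\text{if }p>0,\qquad V_0=\frac{(R_0-1)^2}{2R_0}\quad\text{if }p=0 .
\]
For $p=0$ and $R_0=3$ we find $V_0\simeq0.667$ and $V_{\rm unif}\simeq0.901$. About a quarter of the cost is saved, with no information about anybody. For $p=0$, the ratio $V_0/V_{\rm unif}$ tends to $1/2$ as $R_0\to\infty$.

\subsection*{Scenario 2: a vulnerable fifth}
Let $s_0=1$, $R_0=3$ and $\beta_*=0$. Take $h=10/\gamma$ on $[0,\frac15]$ and $h=1/\gamma$ elsewhere. With $y=\beta\tau\in[0,2]$,
\[
\bar q=\frac{2-y}{3},\qquad\bar Z=1+9\big(1-e^{-(y-1.4)^+}\big).
\]
Hence $V_0=\frac23+3(0.58-e^{-0.6})\simeq0.760$, whereas $V_{\rm unif}\simeq2.524$. Shielding saves about $70\%$ of the cost. By Theorem \ref{ThRisk}, no policy saves a larger share in the limit.

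\section{Conclusions}

For the model \eqref{state}--\eqref{cost} with a bound on the prevalence, and under the assumptions of Theorem \ref{ThStruct}, an optimal targeted policy has three stages:
\begin{itemize}
\item while the prevalence rises, people enter full confinement and nobody leaves;
\item while it stays at its bound, people leave and nobody enters, on a schedule given by a linear program;
\item from herd immunity on, everybody is free.
\end{itemize}
For a small, risk-weighted capacity, and under (A1)--(A3), shielding the most vulnerable just enough to use the available beds is optimal up to a bounded cost.

We have not determined the exact optimizers of $\mathcal Q_\eps$, nor its value when the rankings by risk and by cost conflict. The proofs also use separable mixing, permanent immunity, the absence of latency, and the fact that confinement acts on exposure only.

\section{Appendix}

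\subsection{Proof of Proposition \ref{PrExist}}

By Proposition \ref{PrZones} the infimum is finite. Let $b_n$ be a minimizing sequence. Let $\mathcal X$ be the set of points $(\beta_*,\beta,c,s_0,x)\in\R^4\times C[0,N/\gamma]$ whose first four coordinates lie in the closure of the range of the data, and which satisfy $x(0)=0$ and $\beta_*\le x'\le\beta$. This set is compact. Each $b_n$ induces a law on $\mathcal X$, and a subsequence of these laws converges weakly. The marginal on $\R^4$ is fixed.

Every probability kernel into a Borel space is generated by a measurable function of its argument and of a uniform variable on $[0,1]$ \cite[Lemma 3.22]{Kal}. Apply this to the conditional law of $x$ given the data. Since the population is divisible, the limit law is induced by a control $b$.

Both $i(\tau)$ and $\int_0^\tau U=\int c(\beta\tau-x)\,dm$ are integrals of continuous functions on $\mathcal X$. Hence $i_n\to i$ uniformly and $U_n\to U$ weakly$^*$. For $T<\tau_\infty$ and $n$ large, $i_n$ is bounded away from zero on $[0,T]$. So $i\le i_M$ on $[0,T]$, and
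\[
\int_0^T\frac Ui\,d\tau=\lim_n\int_0^T\frac{U_n}{i_n}\,d\tau\le\lim_nJ(b_n).
\]
Letting $T\uparrow\tau_\infty$ concludes the proof.\qed

\subsection{Proof of Theorem \ref{ThRearr}}

Let $v$, $L$ and $S$ belong to $b$. For each $r\in[0,1]$, define $A^\sharp(\cdot,r)$ as the solution of the scalar equation \eqref{Aeq} with this $L$. The function $A^\sharp$ is continuous, and it is strictly increasing and Lipschitz in $r$. Since $0\le L\le S$, we have $A^\sharp(\cdot,0)=0$ and $A^\sharp(\cdot,1)=S$. So there is a unique measurable $q$ with $A^\sharp(\tau,q(\tau))=L(\tau)$. Let $b^\sharp$ be the corresponding threshold control.

For $r<r_1$, the difference $G=A^\sharp(\cdot,r_1)-A^\sharp(\cdot,r)$ satisfies
\[
\big(-\beta+\Delta\mathbf 1_{\{q\ge r_1\}}\big)G\le G'\le\big(-\beta+\Delta\mathbf 1_{\{q>r\}}\big)G,\qquad G(0)=(r_1-r)s_0 .
\]
Letting $r_1\downarrow r$ shows that the right derivative of $A^\sharp(\tau,\cdot)$ at $r$ equals
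\[
s_0\exp\big(-\beta\tau+\Delta\,|\{u\le\tau:q(u)>r\}|\big)=s^\sharp(\tau,r).
\]
Hence $A^\sharp(\tau,r)=\int_0^rs^\sharp$. In particular $S^\sharp=S$, so $i^\sharp=i$.

Now let $f:\Omega\to[0,1]$ have integral $r$, and put $B=\int fs\,dm$. Then $B(0)=rs_0$ and
\[
B'=-\beta B+\Delta\int fvs\,dm\le-\beta B+\Delta\min(B,L).
\]
The comparison principle gives $B\le A^\sharp(\cdot,r)$. With $f=\mathbf 1_E$, this is the last assertion of the theorem.

Finally, fix $\tau$ and take $f=v(\tau,\cdot)$. We get $L(\tau)\le A^\sharp(\tau,\int v\,dm)$, that is, $q(\tau)\le\int v\,dm$. By \eqref{bath},
\begin{equation}\label{chain}
U^\sharp=\Delta\,C(q)\le\Delta\,C\Big(\int v\,dm\Big)\le\Delta\int cv\,dm=U .
\end{equation}
This completes the proof.\qed

\end{document}
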